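# On solving convex abs-quadratic problems in polynomial time from one feasible point satisfying a kink qualification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pricing models with piecewise linear demand lead to abs-quadratic problems, whose objective and constraints contain nested absolute values. The main theorem of Kannan, Kreimeier and Walther gives finite convergence to a global minimizer if the problem is convex, the feasible set is compact, and the linear independence kink qualification (LIKQ) holds at every feasible point. For rational data, we replace finiteness by polynomial time, using a different algorithm and weaker assumptions. The feasible set must be convex but may be unbounded, the objective need only be semistrictly quasiconvex, and LIKQ is needed only at the feasible starting point. If the active Jacobian at that point lacks full row rank by $\kappa$, the running time grows by the factor $2^{\kappa+o(\kappa)}$. For convex objectives, the number of arithmetic operations can be made independent of all constant terms and linear costs. Unless NP = RP, polynomial time is lost if $\kappa$ is unrestricted, if no feasible point is supplied, or if the objective is merely quasiconvex.

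**Keywords** Nonsmooth optimization · Abs-quadratic form · Active signature method · Kink qualification · Polynomial complexity

## 1 Introduction and survey

Revenue is the product of price and sales. When sales are modeled by minima and maxima of linear functions, revenue becomes piecewise quadratic and inventory constraints become piecewise linear. Kannan et al. (2025) introduced the abs-quadratic form to treat such problems without smoothing. With $s$ absolute values, this form can describe $2^s$ quadratic programs, one on each *signature domain*. We ask whether a convex problem of this kind can be solved exactly without passing through exponentially many of them.

**Active Signature Methods** The method of Griewank and Walther (2018) minimizes a piecewise linear function by moving between adjacent signature domains. Kreimeier et al. (2025) added piecewise linear constraints, and Kannan et al. (2025) added quadratic terms, obtaining the method QCASM. Their Theorem 3.6 states that QCASM reaches a global minimizer from any feasible point in finitely many iterations. It assumes that the objective is convex on a compact feasible set and that LIKQ holds throughout that set. Methods of this family may visit all signature domains, as Tadinada et al. (2026) also note. Example 4.1 shows that exponentially many iterations occur under the hypotheses of Theorem 3.6.

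LIKQ is generic (Baumgärtner et al. 2024) and permits polynomial tests of first-order optimality (Griewank and Walther 2016). Without a kink qualification, such tests are co-NP-hard for nonconvex functions (Tian and So 2025). They remain hard when the dimension is taken as a parameter (Ye 2026). These results concern testing a given point.

**Underlying Convexity** Explicit convex quadratic programs are solvable in polynomial time (Kozlov et al. 1979). Convex functions can also be minimized over a convex set given by a membership test, provided that a ball inside the set and a ball around it are known (Grötschel et al. 1988, Sect. 4.3; Lee et al. 2018). When such balls are available, polynomial solvability of a convex abs-quadratic problem is thus essentially classical.

In the setting of Theorem 3.6, however, only the feasible *set* is convex. The functions describing it may be nonconvex, so their gradients need not give valid cuts. The set may also have empty interior, and its affine hull is unknown. Section 4 shows that this makes even linear minimization over a segment hard. Our main observation is that the rank of the active Jacobian at a single feasible point controls this difficulty.

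**Contributions:** We assume rational data, a convex feasible set and, for the algorithms, a rational feasible point $x^0$. Let $\ell$ be the input length and $\kappa$ the row rank deficiency of the active Jacobian at $x^0$.

- **Exact solution:** For a semistrictly quasiconvex objective, we compute a global minimizer, or a feasible half-line on which the objective tends to $-\infty$, in time $2^{\kappa+o(\kappa)}\ell^{O(1)}$ (Theorem 3.5). In particular, all rational instances covered by the theorem of Kannan et al. are solved in polynomial time.
- **Independence of the vectors:** For a convex objective, a minimizer is found, or unboundedness is detected, with $2^{\kappa+o(\kappa)}\ell_0^{O(1)}$ arithmetic operations. Here $\ell_0$ is the encoding length of the matrices alone (Theorem 3.7). This carries the bounds of Tardos (1986) and Granot and Skorin-Kapov (1990), for explicit linear and strictly convex quadratic programs, over to exponentially many implicit pieces.
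- **Limits:** Unless NP = RP, three further relaxations of the assumptions each exclude polynomial time (Theorem 4.3).

Our algorithm differs from QCASM. It keeps the steps that activate kinks and constraints, but selects the signature domain by cutting planes. Section 2 states the problem, Sect. 3 develops the algorithm, Sect. 4 presents worst-case instances, and Sect. 5 concludes.

## 2 Problem formulation

We consider problem (13) of Kannan et al. (2025), without its additive constant:

$$
\begin{aligned}
\min_{x\in\mathbb R^n}\quad & f(x)=x^\top Q_1x+x^\top Q_2z+z^\top Q_3z+a^\top x+b^\top z\\
\text{s.t.}\quad & G(x)=g+Ax+Bz+C|z|=0,\\
& H(x)=h+Dx+Ez+F|z|\le 0,\\
& z=c+Zx+Mz+L|z|.
\end{aligned}\tag{1}
$$

Here $G$ has $m$ components and $H$ has $p$ components. The matrices $M,L\in\mathbb Q^{s\times s}$ are strictly lower triangular, so the last line defines a continuous piecewise linear *switching vector* $z=z(x)$. The feasible set $\mathcal F\subseteq\mathbb R^n$ is closed. The input consists of the rational data of (1), with all matrices written out in full, and a rational point $x^0\in\mathcal F$. Its binary length is $\ell$.

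**Assumption (A)** The set $\mathcal F$ is convex, and $f$ is semistrictly quasiconvex on it. That is, for $x,y\in\mathcal F$,

$$
f(x)<f(y)\quad\Longrightarrow\quad f(y+t(x-y))<f(y)\quad\text{for all }t\in(0,1).
$$

Every convex objective qualifies. So does a negative revenue $f=-uv$, where price $u$ and sales $v$ are nonnegative, concave and piecewise linear on $\mathcal F$, because $\sqrt{uv}$ is concave.

**Remark** We read the hypothesis of Kannan et al. that $f$ is convex on $\mathcal F$ as including convexity of $\mathcal F$. Convexity of $f$ alone would not suffice. The problem of minimizing $(u^\top x)^2$ subject to $|x_i|=1$ for all $i$ has a convex objective and satisfies LIKQ everywhere. Its feasible points are isolated, so QCASM cannot leave its starting point. The problem also contains the NP-complete problem PARTITION.

## 3 Optimization approach

The algorithm has three parts. It first finds the affine hull of $\mathcal F$, then locates a nearly optimal point, and finally moves within one signature domain to an exact solution.

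### 3.1 Notation and definitions

For $\sigma\in\{-1,0,1\}^s$ and $\Sigma=\operatorname{diag}(\sigma)$, put

$$
z_\sigma(x)=(I-M-L\Sigma)^{-1}(c+Zx).
$$

Component $i$ of $z_\sigma$ depends only on $\sigma_1,\dots,\sigma_{i-1}$. Replacing $z$ by $z_\sigma$ and $|z|$ by $\Sigma z_\sigma$ in (1) gives affine maps $G_\sigma,H_\sigma$ and a quadratic function $f_\sigma$.

A signature $\sigma$ is *definite* if it has no zero entry. For definite $\sigma$, let

$$
\mathcal P_\sigma=\{x:\Sigma z_\sigma(x)\ge0\},\qquad
\mathcal F_\sigma=\{x\in\mathcal P_\sigma:G_\sigma(x)=0,\ H_\sigma(x)\le0\}.
$$

Induction on the components shows that $x\in\mathcal P_\sigma$ if and only if $\Sigma z(x)\ge0$, and that $z=z_\sigma$ on $\mathcal P_\sigma$. Thus $\mathcal F$ is the union of the polyhedra $\mathcal F_\sigma$. We write $T_\sigma(x)$ for the cone of feasible directions of $\mathcal F_\sigma$ at $x\in\mathcal F_\sigma$.

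Let $\mathcal H$ be the finite set of all components of $z_\sigma,G_\sigma,H_\sigma$ with $\sigma$ definite. The zero sets of its nonconstant members form *the arrangement*. The signs of the members of $\mathcal H$ at a point determine whether that point is feasible.

A rational object is *short* if its encoding length is bounded by a polynomial in $\ell$ that does not depend on the instance. By Cramer's rule, all $f_\sigma$ and all members of $\mathcal H$ are short. We freely use the standard size bounds and polynomial algorithms for linear equations and linear programs (Schrijver 1986).

**Definition 3.1** (kink defect) For $x\in\mathcal F$, let $\sigma(x)=\operatorname{sgn}z(x)$, $\alpha=\{i:z_i(x)=0\}$ and $\mathcal I=\{j:H_j(x)=0\}$. The *active Jacobian* $J$ is the Jacobian of $(G_\sigma,(H_\sigma)_{\mathcal I},(z_\sigma)_\alpha)$ for $\sigma=\sigma(x)$. The *kink defect* is

$$
\kappa(x)=m+|\mathcal I|+|\alpha|-\operatorname{rank}J .
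$$

Kannan et al. (2025, Definition 3.5) leave the index $s$ out of $\alpha$. After the corresponding row is appended when $z_s(x)=0$, their matrix is row equivalent to $J$. Hence $\kappa(x)=0$ implies their LIKQ, and their LIKQ implies $\kappa(x)\le1$.

We use four published results.

**(T1)** (Naor et al. 1995) For $1\le k\le N$, one can construct a set $\mathcal U\subseteq\{\pm1\}^N$ that shows every sign pattern on every $k$ coordinates. The construction time, and hence $|\mathcal U|$, is at most $2^kk^{O(\log k)}N^{O(1)}$.

**(T2)** (Grötschel et al. 1988, Theorem 3.2.1) Let rational $R,\eta>0$ be given, together with a routine that answers each $y\in\mathbb Q^n$ with a nonzero rational vector $v(y)$. The central-cut ellipsoid method queries points $y^1,\dots,y^N$ such that

$$
\{x:\|x\|\le R,\ v(y^j)^\top(x-y^j)\le0\text{ for all }j\}
$$

has volume at most $\eta$. The number and lengths of the queries are polynomial in $n$ and the lengths of $R$ and $\eta$. The running time is polynomial in these quantities and the lengths of the answers. For $n=1$, bisection serves the same purpose.

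**(T3)** (Vavasis 1990) A solvable system of rational linear inequalities and one rational quadratic inequality, all nonstrict, has a rational solution of length polynomial in that of the system.

**(T4)** (Frank and Tardos 1987) Given $w\in\mathbb Q^k$ and $N\in\mathbb N$, one can compute $\bar w\in\mathbb Z^k$ with $\|\bar w\|_\infty\le2^{4k^3}N^{k(k+2)}$ such that $\operatorname{sgn}u^\top\bar w=\operatorname{sgn}u^\top w$ for all $u\in\mathbb Z^k$ with $\|u\|_1<N$. The number of arithmetic operations is polynomial in $k$ and $\log N$, and all intermediate numbers have length polynomial in the input length.

### 3.2 Description of the algorithm

**Computing the affine hull** Let $\alpha,\mathcal I,J,\kappa$ belong to $x^0$. Call a definite signature *compatible* if it agrees with $\sigma(x^0)$ outside $\alpha$. These are the $2^{|\alpha|}$ signatures with $x^0\in\mathcal F_\sigma$. When $\kappa$ is small, few of them are needed.

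**Lemma 3.2** *Let $\mathcal F$ be convex. Let $\mathcal U$ be a nonempty set of compatible signatures that shows every sign pattern on every subset of $\alpha$ with at most $\kappa+1$ elements. Then*

$$
\operatorname{aff}\mathcal F=\operatorname{aff}\bigcup_{\tau\in\mathcal U}\mathcal F_\tau .
$$

**Proof** Let $\Sigma_0=\operatorname{diag}\sigma(x^0)$, and let $\Pi:\mathbb R^\alpha\to\mathbb R^s$ be extension by zeros. For $v\in\mathbb R^n$ and $u\in\mathbb R^\alpha$, define

$$
\zeta=(I-M-L\Sigma_0)^{-1}(Zv+L\Pi u).
$$

We claim that, for compatible $\sigma$, a vector $v$ lies in $T_\sigma(x^0)$ if and only if there are $u\ge0$ and $t\ge0$ with

$$
\begin{aligned}
Av+(B+C\Sigma_0)\zeta+C\Pi u&=0,\\
\big(Dv+(E+F\Sigma_0)\zeta+F\Pi u\big)_{\mathcal I}+t&=0,\\
\zeta_i-\sigma_iu_i&=0\qquad(i\in\alpha).
\end{aligned}\tag{2}
$$

Indeed, the last line says that $\Pi u=(\Sigma-\Sigma_0)\zeta$. It therefore gives $\zeta=(I-M-L\Sigma)^{-1}Zv$, the derivative of $z_\sigma$ along $v$. Conversely, this derivative and $u_i=\sigma_i\zeta_i$ satisfy the definition of $\zeta$. With this substitution, (2) and $u,t\ge0$ are exactly the linearized active constraints of $\mathcal F_\sigma$ at $x^0$. This proves the claim.

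With $q=(u,t)\ge0$, system (2) has the form

$$
Jv+N_\sigma q=0 .
$$

The column of $N_\sigma$ belonging to $u_i$ depends on $\sigma$ only through $\sigma_i$. The columns belonging to $t$ do not depend on $\sigma$.

Let $v\in T_\sigma(x^0)$, with corresponding vector $q$. Choose a matrix $Y$ with $\kappa$ rows whose kernel is the range of $J$. Then $q$ lies in the pointed cone $\{q\ge0:YN_\sigma q=0\}$. Hence $q=\sum_jq^j$ with each $q^j$ on an extreme ray. The columns of $YN_\sigma$ on the support of an extreme ray have a one-dimensional kernel, so each $q^j$ has at most $\kappa+1$ nonzero entries.

Choose $v^j$ with $Jv^j+N_\sigma q^j=0$. Choose also $\tau^j\in\mathcal U$ agreeing with $\sigma$ on the support of the $u$-part of $q^j$. Then $N_{\tau^j}q^j=N_\sigma q^j$, and so $v^j\in T_{\tau^j}(x^0)$. The remainder $v-\sum_jv^j$ lies in $\ker J$, which is contained in $T_\tau(x^0)$ for every compatible $\tau$. Thus $v$ lies in the span of the cones $T_\tau(x^0)$, $\tau\in\mathcal U$.

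Finally, let $y\in\mathcal F$. For small $\theta>0$, the point $x^0+\theta(y-x^0)$ is feasible and has the signs of $z(x^0)$ outside $\alpha$. Hence $y-x^0\in T_\sigma(x^0)$ for some compatible $\sigma$. This proves one inclusion, and the other is obvious. ∎

We obtain $\mathcal U$ from (T1) with $k=\min\{\kappa+1,|\alpha|\}$. If $\alpha$ is empty, we take $\mathcal U=\{\sigma(x^0)\}$.

Starting with $x^0$, we build a list of affinely independent feasible points. For each $\tau\in\mathcal U$, consider the polytope $\mathcal F_\tau\cap(x^0+[-1,1]^n)$, which has the same affine hull as $\mathcal F_\tau$. Over this polytope, minimize and maximize each member of a basis of the linear forms that are constant on the current list. If an optimal vertex lies outside the affine hull of the list, append it and repeat. Otherwise proceed to the next $\tau$.

After at most $2n(|\mathcal U|+n)$ linear programs, we have an affine basis $x^0,\dots,x^r\in\mathcal F$ of $\operatorname{aff}\mathcal F$. The new points are vertices of short systems and hence short. If $r=0$, then $x^0$ is the solution. Otherwise we substitute

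$$
x=x^0+\sum_{j=1}^r\xi_j(x^j-x^0).\tag{3}
$$

Up to a constant in the objective, this gives a short instance of (1) that inherits (A). For the rest of this subsection we write $x$ and $n$ for $\xi$ and $r$. Then $\mathcal F$ contains the simplex $\Delta=\operatorname{conv}\{0,e_1,\dots,e_n\}$, whose barycenter $o$ is an interior point of $\mathcal F$.

**Computing a cut** A violated constraint need not separate a point from $\mathcal F$. We therefore search for the constraint through which a segment leaves $\mathcal F$. The search fixes one switching variable at a time, following the parametric technique of Megiddo (1979). Ties are resolved lexicographically, as in Nesterov (2005) and Griewank (2013).

**Lemma 3.3** *Assume (A) and $\Delta\subseteq\mathcal F$. Given $y\in\mathbb Q^n$, one can compute a rational $v\ne0$, in time polynomial in $\ell$ and the length of $y$, such that:*

1. *if $y\notin\mathcal F$, then $v^\top(x-y)\le0$ for all $x\in\mathcal F$;*
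2. *if $y\in\mathcal F$, then $v^\top(x-y)\le0$ for all $x\in\mathcal F$ with $f(x)<f(y)$.*

**Proof** Put $e(\varepsilon)=(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$ and $y_\varepsilon=y+e(\varepsilon)$. We compute with polynomials in $\varepsilon$ of degree at most $n$. For all small $\varepsilon>0$, the sign of such a polynomial is that of its lowest nonzero coefficient. At a point with polynomial coordinates, one pass through the switching system thus yields a definite signature whose domain contains the point, and it decides feasibility.

Any translate of the curve $e(\cdot)$ meets a given hyperplane at most $n$ times. For small $\varepsilon>0$, it therefore avoids any given finite set of hyperplanes.

*Case 1: $y_\varepsilon\in\mathcal F_\sigma$ for some $\sigma$ and all small $\varepsilon>0$.* Then $y\in\mathcal F$. Since $y_\varepsilon$ avoids the arrangement, $f=f_\sigma$ near $y_\varepsilon$.

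Let $x\in\mathcal F$ with $f(x)<f(y)$. Then $f(x)<f(y_\varepsilon)$ for small $\varepsilon$. By (A), $f_\sigma$ is not constant and

$$
\nabla f_\sigma(y_\varepsilon)^\top(x-y_\varepsilon)\le0.\tag{4}
$$

If $f_\sigma$ is constant, no such $x$ exists, and we return $v=e_1$. Otherwise the polynomial

$$
\nabla f_\sigma(y_\varepsilon)=\nabla f_\sigma(y)+\sum_{j=1}^n\varepsilon^j\,\nabla^2f_\sigma\,e_j
$$

is nonzero, and we return its lowest nonzero coefficient $v$. Dividing (4) by the corresponding power of $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $v^\top(x-y)\le0$.

*Case 2: $y_\varepsilon\notin\mathcal F$ for all small $\varepsilon>0$.* Then $y\neq o$. Let

$$
x(t)=o+t(y-o)+e(\varepsilon).
$$

We maintain $t^-<t^+$ with $x(t^-)$ feasible and $x(t^+)$ infeasible, starting from $t^-=0$ and $t^+=1$.

For $i=1,\dots,s$, the signs already chosen determine the affine function $\psi=(z_\sigma)_i$. If $\psi(x(t))$ has strictly opposite signs at $t^-$ and $t^+$, compute its root

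$$
t=-\frac{\psi(o+e(\varepsilon))}{\nabla\psi^\top(y-o)}.\tag{5}
$$

This root replaces $t^-$ if $x(t)$ is feasible, and $t^+$ otherwise. In all cases we can now choose $\sigma_i=\pm1$ with $\sigma_i\psi(x(t))\ge0$ on $[t^-,t^+]$.

After $s$ steps, the remaining segment lies in $\mathcal P_\sigma$. All components of $H_\sigma$, $G_\sigma$ and $-G_\sigma$ are nonpositive at $x(t^-)$, and at least one is positive at $x(t^+)$. Among those that are positive there, choose $\varphi$ with the smallest root $t^*\in[t^-,t^+)$. We return $v=\nabla\varphi\ne0$. Every root has the form (5) for a member of $\mathcal H$, so encoding lengths do not accumulate.

To verify the cut, fix $\varepsilon>0$ so small that all sign decisions are correct. We may also assume that the line $x(\cdot)$ meets no intersection of two distinct hyperplanes of the arrangement. Indeed, the sum of such an intersection and $\mathbb R(y-o)$ lies in a hyperplane, which $o+e(\varepsilon)$ avoids.

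The point $x(t^*)$ is feasible, and $x(t)$ is infeasible for $t^*<t\le t^+$. Take an open ball around $x(t^*)$ that meets no hyperplane of the arrangement except $\{\varphi=0\}$. Let $U$ be the half of this ball on which $\varphi>0$. All members of $\mathcal H$ have constant sign on $U$, and $U$ contains infeasible points. Hence $U\cap\mathcal F=\emptyset$.

If some $x\in\mathcal F$ had $\varphi(x)>0$, the feasible segment from $x(t^*)$ to $x$ would meet $U$. Thus $\varphi\le0$ on $\mathcal F$. Since $\varphi$ increases along the line, $\varphi(y_\varepsilon)>0$ for all small $\varepsilon>0$, and so $\varphi(y)\ge0$. Therefore $v^\top(x-y)=\varphi(x)-\varphi(y)\le0$ for all $x\in\mathcal F$. ∎

**Activating kinks and constraints** Call a number *critical* if it is the finite minimum of some $f_\sigma$, with $\sigma$ definite, on a nonempty affine subspace obtained by setting some members of $\mathcal H$ to zero. The whole space is allowed.

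Such a subspace is defined by at most $n$ equations, and the minimizers on it are described by a short linear system. Hence the finitely many critical numbers are short. We can thus compute an integer $\Lambda=2^{\ell^{O(1)}}$ such that all critical numbers $\gamma,\gamma'$ satisfy

$$
|\gamma|<\Lambda,\qquad\text{and}\qquad|\gamma-\gamma'|>1/\Lambda\ \text{ if }\gamma\ne\gamma'.\tag{6}
$$

The next lemma uses the usual active-set steps, without ever releasing a constraint.

**Lemma 3.4** *From any $y\in\mathcal F$, at most $n+1$ steps produce one of the following:*

1. *a point $\hat x\in\mathcal F$ whose value is critical and at most $f(y)$;*
2. *a feasible half-line on which $f\to-\infty$.*

*For rational $y$, the time is polynomial in $\ell$ and the length of $y$. Moreover, if $f$ is bounded below on $\mathcal F$, then its infimum is attained and critical.*

**Proof** Fix $\sigma$ with $y\in\mathcal F_\sigma$. Start with $x=y$ and $V=\{G_\sigma=0\}$, and repeat the following step.

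- If $f_\sigma$ is bounded below on $V$, compute a short minimizer $\hat x$ on $V$. Return it if it lies in $\mathcal F_\sigma$. Otherwise put $d=\hat x-x$.
- If $f_\sigma$ is unbounded below on $V$, symmetric Gaussian elimination gives a short direction $d$ parallel to $V$ that has negative curvature, or has zero curvature and negative slope on $V$. In the former case, choose its sign so that $\nabla f_\sigma(x)^\top d\le0$. Return $x+\mathbb R_+d$ if it lies in $\mathcal F_\sigma$.

If nothing was returned, move $x$ along $d$ as far as $\mathcal F_\sigma$ permits, possibly by a zero step. Then add one blocking inequality to $V$ as an equation $\varphi=0$.

The objective does not increase. In the first case this holds because $f_\sigma$ is convex on $V$ and the step length is less than one. Since $\varphi$ varies along $d$, the dimension of $V$ drops. When it reaches zero, $\hat x=x$ is returned.

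In the two cases, the new point is

$$
\frac{\varphi(\hat x)x-\varphi(x)\hat x}{\varphi(\hat x)-\varphi(x)}
\qquad\text{or}\qquad
x-\frac{\varphi(x)}{\nabla\varphi^\top d}\,d .
$$

In homogeneous coordinates $(x,1)$, either update is multiplication by a short matrix. Hence $n$ updates keep all lengths polynomial. The last assertion follows because there are only finitely many critical numbers. ∎

**The overall algorithm** The constants $R$ and $\eta$ are specified in the proof below.

> **Algorithm 1** Signature cutting method
>
> **Require:** An instance of (1) and a feasible point $x^0$.
>
> 1. Compute $\kappa(x^0)$, the set $\mathcal U$ and the affine basis $x^0,\dots,x^r$.
> 2. If $r=0$, return $x^0$. Otherwise apply the substitution (3).
> 3. Run (T2) with the cuts of Lemma 3.3. Let $y$ be the best point among $o$ and the feasible queries.
> 4. Apply Lemma 3.4 to $y$ and return the result in the original coordinates.

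**Complexity of the method** We can now prove the main result.

**Theorem 3.5** *Let a rational instance of (1) satisfy (A), and let $x^0$ be a rational feasible point with kink defect $\kappa$. Algorithm 1 returns an exact global minimizer if $f$ is bounded below on $\mathcal F$. Otherwise it returns a feasible half-line on which $f\to-\infty$. It is deterministic and uses*

$$
2^{\kappa+O(\log^2(\kappa+2))}\,\ell^{O(1)}
$$

*bit operations.*

**Proof** Steps 1 and 2 are correct and satisfy the bound by Lemma 3.2 and (T1). We work in the new coordinates.

Put $\gamma^*=\min_{\mathcal F}f$ if $f$ is bounded below, and $\gamma^*=-\Lambda-1$ otherwise. By Lemma 3.4, $\gamma^*$ is well defined and short. For some $\sigma$, the system $x\in\mathcal F_\sigma$, $f_\sigma(x)\le\gamma^*$ is solvable. By (T3) it has a short solution $x^\sharp$.

We can therefore fix in advance $R=2^{\ell^{O(1)}}\ge1$ such that the ball of radius $R$ around $0$ contains $x^\sharp$ and $\Delta$. Bounding the gradients of all $f_\sigma$ gives a Lipschitz constant $K=2^{\ell^{O(1)}}\ge1$ for $f$ on this ball. Put

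$$
\theta=\frac1{2RK\Lambda},\qquad\eta=\frac{\theta^n}{2\,n!},\qquad\Delta^\sharp=(1-\theta)x^\sharp+\theta\Delta .
$$

The simplex $\Delta^\sharp$ lies in $\mathcal F$ and in the ball. It has volume $2\eta$, and $f\le\gamma^*+1/\Lambda$ on it.

Suppose that every feasible query has value greater than $\gamma^*+1/\Lambda$. By Lemma 3.3, all cuts then hold on $\Delta^\sharp$, which contradicts (T2). Hence $f(y)\le\gamma^*+1/\Lambda$.

If $f$ is bounded below, Step 4 returns a feasible point with a critical value in $[\gamma^*,\gamma^*+1/\Lambda]$. Since $\gamma^*$ is critical, (6) shows that this value is $\gamma^*$.

If $f$ is unbounded below, then $f(y)\le-\Lambda$. No critical number is this small, so Step 4 returns a half-line.

Since $R$ and $\eta$ are short, Steps 3 and 4 take polynomial time. ∎

**Corollary 3.6** *Rational instances of (1) that satisfy (A) are solvable in polynomial time if the given rational feasible point $x^0$ satisfies one of the following conditions.*

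1. *LIKQ holds at $x^0$.*
2. *The rows of $J$ belonging to $G$ and $\alpha$ are linearly independent, and some vector $v$ in their kernel has a negative product with every row belonging to $\mathcal I$.*
3. *The equations, and the inequalities active at $x^0$, involve neither $z$ nor $|z|$.*

Case 1 includes all rational instances of Theorem 3.6 of Kannan et al. (2025). Case 2 is the interior direction kink qualification of Hegerhorst-Schultchen et al. (2020).

**Proof** In case 1, $\kappa\le1$.

In case 2, linear programming gives a short $v$. A ratio test gives a short $t>0$ such that $x^0+tv$ is feasible, has the signature of $x^0$, and has no active inequality. This point has defect zero, and we start from it.

In case 3, a Lipschitz bound for $H$ gives a box of short radius around $x^0$ on which the inactive inequalities remain strict. Its intersection with $\mathcal F$ is an explicitly known polytope with affine hull $\operatorname{aff}\mathcal F$. Step 1 needs only this polytope. ∎

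### 3.3 Independence of the vectors

Let $\ell_0$ be the encoding length of the matrices in (1). It does not count the vector $w=(a,b,c,g,h,x^0)$. We replace $w$ by the vector given by (T4). The main task is to show that this replacement preserves convexity, which here depends on $w$.

**Theorem 3.7** *In the setting of Theorem 3.5, let $f$ be convex on $\mathcal F$. One can compute a global minimizer, or detect that $f$ is unbounded below, with*

$$
2^{\kappa+O(\log^2(\kappa+2))}\,\ell_0^{O(1)}
$$

*arithmetic operations and comparisons, on numbers of length polynomial in $\ell$.*

**Proof** Call an object *matrix-short* if its length is polynomially bounded in $\ell_0$. Every member of $\mathcal H$ and every entry of $\nabla f_\sigma$ is a matrix-short linear form in $(x,w)$. The Hessians $\nabla^2f_\sigma$ do not depend on $w$. A cone $T_\sigma(x)$ depends only on the matrices, on $\sigma$, and on which inequalities of $\mathcal F_\sigma$ are active. These cones, and the cones $T_\tau(x)\cap-T_\sigma(x)$, have matrix-short generators.

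Apply (T4) with $N=2^{\ell_0^{O(1)}}$ to obtain a matrix-short $\bar w$. Bars refer to the instance with $\bar w$ in place of $w$. The linear forms in $w$ used below have a common polynomial length bound that is independent of $w$ and $N$. We choose $N$ so large that all of them have the same sign at $w$ and at $\bar w$.

*Step 1: Linear systems are preserved.* Consider a matrix-short system $U\xi+Ww\le0$ in which some rows are strict. By Motzkin's transposition theorem, it is unsolvable if and only if there is $\lambda\ge0$ with $\lambda^\top U=0$ such that either

- $\lambda^\top Ww>0$, or
- $\lambda^\top Ww=0$ and $\lambda$ is positive on a strict row.

If such a $\lambda$ is decomposed along the extreme rays of $\{\lambda\ge0:\lambda^\top U=0\}$, one of the summands is again a certificate. Extreme rays have matrix-short generators. Hence the system is solvable for $w$ if and only if it is solvable for $\bar w$.

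*Step 2: The hypotheses are preserved.* The members of $\mathcal H$ have the same signs at $(x^0,w)$ and $(\bar x^0,\bar w)$. Thus $\bar x^0$ is feasible and has the same signature, active set and defect as $x^0$.

Suppose that the closed set $\bar{\mathcal F}$ is not convex. Then there are $x\in\bar{\mathcal F}_\sigma$ and $y\in\bar{\mathcal F}_\tau$ whose midpoint lies in some $\bar{\mathcal P}_\rho$ and makes a component of $\bar H_\rho$ or $\pm\bar G_\rho$ positive. These conditions form a system as in Step 1. It is then solvable for $w$, which contradicts convexity of $\mathcal F$.

On a feasible segment, the objective is continuous with finitely many quadratic pieces. It fails to be convex exactly when a piece has negative curvature or the slope drops at a breakpoint. Hence, on a convex feasible set, the objective is nonconvex if and only if there are $\sigma,\tau$, a point $x\in\mathcal F_\sigma\cap\mathcal F_\tau$ and a vector $v\in T_\tau(x)\cap-T_\sigma(x)$ with

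$$
v^\top\nabla^2f_\tau\,v<0\qquad\text{or}\qquad(\nabla f_\tau(x)-\nabla f_\sigma(x))^\top v<0.\tag{7}
$$

Suppose that such a witness exists for $\bar w$. In the second alternative, we may take $v$ to be a matrix-short generator. Fix $\sigma,\tau,v$ and the active inequalities at $x$. Requiring membership in both polyhedra with exactly these active inequalities, together with the second inequality of (7) if it applies, gives a system in $x$ as in Step 1. This system has a solution for $w$, at which the cones are the same. That solution is a witness against convexity of $f$. Hence $\bar f$ is convex on $\bar{\mathcal F}$.

*Step 3: Minimizers can be transferred.* Solve the barred instance by Theorem 3.5. Its length is polynomial in $\ell_0$. Suppose that a minimizer in $\bar{\mathcal F}_\sigma$ is returned.

Consider the KKT conditions for minimizing $\bar f_\sigma$ over $\bar{\mathcal F}_\sigma$. Impose the inequalities active at the minimizer as equations, and set the multipliers of the other inequalities to zero. This gives a solvable matrix-short linear system whose right-hand side is linear in $\bar w$.

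By linear programming, find a minimal face of its solution set and a basic solution of the equations of that face. The $x$-part of this solution is $\tilde x=S\bar w$, with an explicitly known matrix $S$. This matrix is matrix-short, with a bound independent of $N$. Since $\bar f_\sigma$ is convex on $\bar{\mathcal F}_\sigma$, the KKT point $\tilde x$ minimizes it there. It is therefore a global minimizer of the barred instance.

Return $x^*=Sw$. The members of $\mathcal H$ have the same signs at $(x^*,w)$ and $(\tilde x,\bar w)$. Thus $x^*\in\mathcal F_\tau$ if and only if $\tilde x\in\bar{\mathcal F}_\tau$, and the cones of feasible directions agree. For each matrix-short generator $v$ of such a cone, $\nabla f_\tau(x^*)^\top v$ has the sign of $\nabla\bar f_\tau(\tilde x)^\top v$, which is nonnegative. So $f$ has nonnegative directional derivatives at $x^*$ in all feasible directions. By convexity, $x^*$ is a global minimizer.

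With $w$ and $\bar w$ exchanged, the same argument shows that a minimizer of the original instance yields one of the barred instance. If the barred instance is unbounded, the original one therefore has no minimizer. By Lemma 3.4, whose proof uses neither (A) nor the substitution (3), it is then unbounded as well. ∎

In particular, convex instances are solved in strongly polynomial time if LIKQ holds at $x^0$ and the matrix entries have length polynomial in the dimensions.

## 4 Worst-case instances

This section first compares Algorithm 1 with QCASM and then examines the remaining assumptions.

### 4.1 Comparison with QCASM

The following example uses the sawtooth construction of Yarotsky (2017).

**Example 4.1** Let $n=1$, $\mathcal F=[-1,1]$ and $x^0=1$. Put $z_1=x$ and $z_{i+1}=2|z_i|-1$ for $i<k$, and let

$$
z_{k+1}=1+\sum_{i=1}^k4^{1-i}|z_i|,\qquad f(x)=x^2+z_{k+1}.
$$

Let $\mu$ range over the odd multiples of $2^{-k}$ in $(-1,1)$. On $\mathcal F$, the function $\zeta=2|z_k|-1$ satisfies $|\zeta|=2^k\min_\mu|x-\mu|$. By the identity $|t|=t^2-\frac14(2|t|-1)^2+\frac14$, the sum telescopes:

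$$
z_{k+1}=x^2-4^{-k}\zeta^2+\text{const}=\max_\mu\,(2\mu x-\mu^2)+\text{const}.
$$

Hence $f$ is strictly convex and even, and its minimizer is $0$. At each feasible point at most one switching variable vanishes, and it has nonzero slope there. None vanishes at $\pm1$. Thus $\kappa=0$ everywhere.

The kinks are the multiples of $2^{1-k}$ in $(-1,1)$. A step of QCASM never passes a kink, so reaching $0$ takes at least $2^{k-1}$ iterations. Algorithm 1 needs time polynomial in $k$.

### 4.2 Limits of the assumptions

We use the following search problem.

**(U)** Given positive integers $w_1,\dots,w_k$ and an integer $t$ such that exactly one $\xi\in\{\pm1\}^k$ satisfies $w^\top\xi=t$, find $\xi$.

Its hardness is an instance of the isolation argument of Valiant and Vazirani (1986). We include the short proof.

**Lemma 4.2** *If (U) is solvable in polynomial time, then NP = RP.*

**Proof** Let positive integers $u_1,\dots,u_k$ be an instance of PARTITION, with solution set $\mathcal A=\{\xi\in\{\pm1\}^k:u^\top\xi=0\}$. Choose uniformly $j\in\{1,\dots,k+1\}$, then $r\in\{1,\dots,2^j\}^k$ and an integer $t\in[-k2^j,k2^j]$. Put $w=(2k2^j+1)u+r$. A sign vector satisfies $w^\top\xi=t$ if and only if $\xi\in\mathcal A$ and $r^\top\xi=t$.

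Suppose that $\mathcal A\ne\emptyset$. With probability $1/(k+1)$, we have $2|\mathcal A|\le2^j<4|\mathcal A|$. Condition on this event. Two distinct sign vectors have the same product with $r$ with probability at most $2^{-j}$. Thus each $\xi\in\mathcal A$ shares its product with no other member of $\mathcal A$ with probability at least $1/2$. For every $r$, this product equals $t$ with probability at least $1/(8k|\mathcal A|)$.

Summing these disjoint events over $\xi\in\mathcal A$ shows that $(w,t)$ has exactly one solution with probability at least $1/(16k(k+1))$. Run the assumed algorithm with a polynomial time limit and check its output. Repeating this $O(k^2)$ times places PARTITION in RP. ∎

**Theorem 4.3** *Unless NP = RP, there is no polynomial-time algorithm that computes a global minimizer of (1) on any one of the following classes. In each class, $\mathcal F$ is nonempty, compact and convex.*

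1. *The objective is linear and a feasible point is given, but its kink defect is unrestricted.*
2. *A feasible point is given and $\kappa=0$ on $\mathcal F$, but $f$ is only quasiconvex, meaning that its sublevel sets in $\mathcal F$ are convex.*
3. *The objective is linear and $\kappa=0$ on $\mathcal F$, but no feasible point is given.*

**Proof** Let $(w,t)$ be an instance of (U) with solution $\xi$. By Lemma 4.2, it suffices to recover $\xi$ from a minimizer.

*Class 1.* Minimize $-y$ over $(x,y)\in\mathbb R^{k+1}$ subject to

$$
|x_i|=y\quad(i=1,\dots,k),\qquad w^\top x=ty,\qquad y\le1,
$$

starting from the origin. The feasible set is the segment from the origin to $(\xi,1)$, and the latter point is the minimizer.

*Class 2.* Define

$$
\delta(x)=\sum_iw_i\big||x_i|-1\big|,\qquad\rho(x)=w^\top x-t-\tfrac14,\qquad\phi=3\delta+|\rho|-\tfrac12 .
$$

Minimize $f=\min\{0,\phi\}$ on $[-2,2]^k$, starting from the origin. Up to a constant, $f$ is linear in the switching variables $x_i$, $|x_i|-1$, $\rho$, $\phi$ and $|\phi|+1$.

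If $\xi'\in\{\pm1\}^k$ satisfies $\xi_i'x_i\ge0$ for all $i$, then $\delta(x)=\sum_iw_i|x_i-\xi_i'|$. Hence

$$
|\rho(x)|\ge\big|w^\top\xi'-t-\tfrac14\big|-\delta(x).\tag{8}
$$

For $\xi'\ne\xi$, the absolute value on the right is at least $3/4$, which gives $\phi(x)>0$. Thus $\{\phi\le0\}$ lies in the open orthant of $\xi$. On that orthant $\phi$ is convex, and $\phi(\xi)=-1/4$. It follows that $f$ is quasiconvex and that every minimizer has sign vector $\xi$.

It remains to show that $\kappa=0$. The bounds and the switching variables $x_i$ and $|x_i|-1$ contribute at most one active row $\pm e_i^\top$ for each integral coordinate $x_i$. They contribute none for the other coordinates. The variable $|\phi|+1$ never vanishes.

The variables $\rho$ and $\phi$ cannot both vanish. Otherwise $\delta=1/6$, and (8) gives $|\rho|\ge1/4-1/6>0$. If $x$ is integral, neither of them vanishes. If one of them vanishes, there is thus a nonintegral coordinate $x_j$. The corresponding row has $j$th entry $w_j$ or $\pm3w_j\pm w_j$, which is nonzero. Hence all active rows are linearly independent.

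*Class 3.* Take $f=0$ and the single constraint $\phi\le0$, with switching variables $x_i$, $|x_i|-1$ and $\rho$. The feasible set is bounded because $\delta\le1/6$ on it. The arguments for class 2 show that it is convex, contains $\xi$, and has $\kappa=0$ everywhere. Every feasible point has sign vector $\xi$. ∎

## 5 Conclusion

For rational abs-quadratic problems with a convex feasible set and a semistrictly quasiconvex objective, one feasible point satisfying LIKQ suffices for exact solution in polynomial time. Neither compactness nor a kink qualification at other points is needed. A kink defect $\kappa$ at the starting point costs the factor $2^{\kappa+o(\kappa)}$, which cannot be replaced by a polynomial unless NP = RP. For convex objectives, the operation count can be bounded in terms of the matrices and $\kappa$ alone.

These are worst-case guarantees, and we have not tested the method numerically. The best possible dependence on $\kappa$ remains open, as does the question whether Theorem 3.7 extends to semistrictly quasiconvex objectives.
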